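# Worst-Case Error of Patch Clustering with Exact and Approximate Prototypes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Patch clustering reads a large data set in portions of fixed size and carries only $k$ weighted prototypes from one portion to the next. To apply it to dissimilarity data, Hammer and Hasenfuss replace every prototype by its $K$ closest data points. We ask how much this $K$-approximation loses against exact prototypes, and we find that in the worst case it is a gain. Assume that every portion is clustered within a fixed factor $\gamma>1$ of its optimum. For $m$ data points and fixed $k\ge2$, the worst-case approximation ratio is then $\Theta(m^{k-1})$ for exact prototypes and $\Theta(m^2)$ for the $K$-approximation, for every fixed $K$. Both lower bounds hold in the plane, and additional prototypes do not reduce them. The quadratic upper bound extends to all metric data. If every portion is clustered optimally, the ratio for exact prototypes is still $m^{\Theta(k)}$, but it drops to $O(\log^2 m)$ when the data are presented in random order.

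**Keywords:** patch clustering, relational neural gas, k-means, data streams, approximation ratio

## 1 Introduction

Prototype-based methods such as k-means and neural gas can be adapted to large data sets in a simple way. One clusters as many points as fit into memory, replaces them by the resulting prototypes with multiplicities, adds the next patch of data, and repeats [3, 4, 7]. For dissimilarity data, a prototype is a combination of all points seen so far and cannot be stored. Hammer and Hasenfuss [10] therefore keep only the $K$ points closest to it. They regard the weighted prototypes as a sufficient statistic, and they accept the $K$-approximation as a further loss of accuracy. In their experiments this loss is small and the order of the data hardly matters. Further experiments are reported in [13].

This suggests a question which, to our knowledge, has not been asked: how much error can the two kinds of compression accumulate, and is the exact one really the better one?

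The theory of streaming algorithms does not answer it. Guha et al. [9] for k-median and Ailon et al. [2] for k-means show that every level of re-clustering loses at most a constant factor. Patch clustering has one level per patch, so this argument gives a bound which is exponential in the length of the stream. Algorithms with strong guarantees use shallow hierarchies or richer summaries [2, 6, 9]. We do not propose a competitor to them; our subject is the patch scheme itself.

The closest earlier results concern greedy merging. For patches of size one, patch clustering with exact prototypes is an online form of Ward's method [12]. For the offline form, Großwendt et al. [8] prove a lower bound $\Omega((3/2)^d)$ with $2^d$ clusters in dimension $d$. Charikar et al. [5] show that natural greedy online rules perform poorly for the diameter objective. Ackerman and Dasgupta [1] formulate the general online merging scheme and study which well-separated clusterings incremental methods recover. They show that a variant which retains data points can succeed where sequential k-means fails, and that random order together with additional centers helps the latter. They do not bound the quantization error.

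We compare the error of patch clustering with $k$ prototypes to the optimum with $q$ clusters, where $2\le q\le k$. The usual approximation ratio is the case $q=k$. Every extended patch is assumed to be clustered within a factor $\gamma$ of its own optimum, which isolates the error caused by the compression. With all parameters fixed except the number $m$ of points, we obtain the following ratios.

| compression | order | inner clustering | ratio | Theorems |
|---|---|---|---|---|
| exact prototypes | worst case | $\gamma>1$ | $\Theta(m^{q-1})$ | 2, 3 |
| exact prototypes | worst case | $\gamma=1$ | $\Omega(m^{\lfloor q/3\rfloor+1})$, $O(m^{q-1})$ | 2, 4 |
| exact prototypes | random | $\gamma=1$ | $O(\log^2m)$ with probability $0.99$ | 5 |
| $K$-approximation | worst case | $\gamma\ge1$ | $\Theta(m^2)$ | 6, 7 |

Thus the $K$-approximation has the better worst case for $q\ge4$ if $\gamma>1$, and at least for $q\ge6$ if $\gamma=1$. The reason is that exact prototypes can drift into regions which contain no data. Heavy prototypes in such regions are expensive to merge, so none of them is released when a distant new cluster appears. Instead, the new cluster pulls them further apart, and the effect repeats on a larger scale. Retained data points cannot drift, and their error is amplified only twice.

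We first define the two schemes and describe a single step. We then treat exact prototypes in arbitrary and in random order, and afterwards the $K$-approximation, for which non-Euclidean data are admitted.

## 2 Patch Clustering

Assume data $x^1,\dots,x^m$ are given with a nonnegative symmetric dissimilarity $d$ with zero diagonal. Let $S$ be a set of points with positive multiplicities $\mu(y)$ of sum $\mu(S)$. Its cost, and the dissimilarity of a point $x$ to its relational prototype $w_S$, are

$$\operatorname{cost}(S)=\frac1{2\mu(S)}\sum_{y,y'\in S}\mu(y)\mu(y')\,d(y,y'),\qquad d(x,w_S)=\frac{\sum_{y\in S}\mu(y)d(x,y)-\operatorname{cost}(S)}{\mu(S)}. \tag{1}$$

The cost of a partition is the sum of the costs of its clusters. Up to a constant factor, this is the dual cost function of neural gas for vanishing neighborhood range, which is the limit in which patches are compressed in [10].

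In the Euclidean case $d(x,y)=\|x-y\|^2$, the prototype $w_S$ is the weighted mean of $S$, and for all $z$

$$\sum_{y\in S}\mu(y)\|y-z\|^2=\operatorname{cost}(S)+\mu(S)\|w_S-z\|^2. \tag{2}$$

The data are cut into $T=m/p$ consecutive patches $P_1,\dots,P_T$ of size $p$, where $p$ divides $m$. They are processed as shown in Algorithm 1. Exact prototypes are considered for Euclidean data only.

> **Algorithm 1: Patch clustering**
>
> Set $N_0:=\emptyset$. For $t=1,\dots,T$:
>
> 1. Form the extended patch $N_{t-1}\cup P_t$, with multiplicity 1 for the points of $P_t$.
> 2. Partition it into at most $k$ clusters.
> 3. Obtain $N_t$ by compressing every cluster $S$:
>    - *exact prototypes:* keep $w_S$ with multiplicity $\mu(S)$;
>    - *$K$-approximation:* keep the $\min\{K,|S|\}$ points of $S$ closest to $w_S$ and divide $\mu(S)$ equally among them.
>
> Return the prototypes $w^i$ of the last partition.

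We speak of a *$\gamma$-run* if every partition in step 2 costs at most $\gamma$ times the optimum for its extended patch. A 1-run is called *optimal*. The result is evaluated on the full data set by the quantization error

$$E=\sum_{j=1}^m\min_i d(x^j,w^i).$$

For $q\le k$, let $\mathrm{OPT}_q$ be the smallest cost of a partition of the data into at most $q$ clusters. We denote the clusters of such an optimum by $O_i$. In the Euclidean case, $c_i$ is the mean of $O_i$, and $c(x)=c_i$ for $x\in O_i$. Asymptotic notation refers to $m\to\infty$ with $k,q,p,K,\gamma$ fixed.

Our lower bounds rely on steps of a particularly simple form. A *site* of a Euclidean extended patch is an occupied location together with the total multiplicity at this location. Merging two sites $y,y'$ with multiplicities $a,a'$ has Ward's cost

$$\Delta(y,y')=\frac{aa'}{a+a'}\|y-y'\|^2 .$$

The following facts are elementary, and we include the proof for completeness.

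**Theorem 1** *(i) If an extended patch has at most $k$ sites, no cluster of a $\gamma$-run meets two sites.*

*(ii) If it has $k+1$ sites, its optimum partitions merge one pair of sites with smallest $\Delta$ and leave every other site as a cluster of its own.*

*(iii) Assume sites $w,w',z$ have multiplicities $a,a',1$, and $\Delta(w,z)\le\Delta(w',z)$. Then $w^+=(aw+z)/(a+1)$ satisfies*

$$(a+1)\|w^+-w'\|^2\ge a\|w-w'\|^2 .$$

**Proof:** In (i), the optimum cost is zero.

For (ii), consider an optimum partition. It assigns every point to a closest mean. It has $k$ distinct means, since otherwise a site which is not a mean could be added as a center. Assume a site is divided between two clusters. Then it has the same positive distance from both means. Moving its part from the first cluster to the second preserves the sum of squared distances to the old means and changes the second mean. By (2) the cost decreases, a contradiction. Hence the $k$ clusters are unions of sites, and the claim follows.

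For (iii), equation (2) yields

$$(a+1)\|w^+-w'\|^2=a\|w-w'\|^2+\|z-w'\|^2-\Delta(w,z),$$

and $\Delta(w,z)\le\Delta(w',z)\le\|z-w'\|^2$. □

In all lower bounds, every patch consists of $p$ copies of one point $z$, and we say that $z$ is *presented*. There we measure multiplicities and costs in units of $p$, so that a patch has multiplicity 1. An exact prototype $w$ with multiplicity $a$ *absorbs* $z$ if these two sites are merged. It then moves towards $z$, its multiplicity grows by 1, and

$$\text{the product }a\,\|w-z\|\text{ remains unchanged.} \tag{3}$$

## 3 Exact Prototypes

With exact prototypes, every element of an extended patch is the mean of a set of data points, which we call its *block*. Its multiplicity is the size of the block. Blocks are merged but never split.

### 3.1 Arbitrary Order

#### Upper Bound

A single step can multiply the accumulated error, so that exponential growth in $T$ is conceivable. It is prevented by the fact that $q$ optimum centers determine at most $q-1$ length scales.

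**Theorem 2** *Assume $2\le q\le k$. Every $\gamma$-run with exact prototypes satisfies*

$$E\le(16\gamma q^2m)^{q-1}\,\mathrm{OPT}_q .$$

**Proof:** If $\mathrm{OPT}_q=0$, then $E=0$ by Theorem 1(i). Otherwise we scale the data such that $\mathrm{OPT}_q=1$. In particular, $\|x-c(x)\|\le1$ for all data points. Define increasing sequences by

$$\ell_0=0,\qquad u_j=1+(q-1)\sqrt m\,\ell_j,\qquad \ell_{j+1}=4\sqrt\gamma\,u_j .$$

Let $G_j$ be the graph which joins two centers $c_i$ if their distance is at most $\ell_j$. The number of components can decrease at most $q-1$ times. Hence we can fix $j\le q-1$ such that $G_j$ and $G_{j+1}$ have the same components. Each of them has diameter at most $(q-1)\ell_j$.

Choose one center in every component, and let $z(x)$ be the one chosen in the component of $c(x)$. By Minkowski's inequality,

$$\sum_x\|x-z(x)\|^2\le u_j^2. \tag{4}$$

Call a block *pure* if $z(x)$ is constant on it. We show by induction that all blocks are pure. Single data points are pure. Assume all blocks of an extended patch are pure. Grouping them by their components gives at most $q\le k$ clusters, of total cost at most $u_j^2$ by (2) and (4). Thus every cluster of the run costs at most $\gamma u_j^2$. Since multiplicities are at least 1, two elements of one cluster have distance at most $\sqrt{2\gamma}\,u_j$.

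By convexity, the mean of a pure block lies within $1+(q-1)\ell_j\le u_j$ of its chosen center. The chosen centers of two elements of one cluster therefore have distance at most $(\sqrt{2\gamma}+2)u_j\le\ell_{j+1}$. They lie in the same component of $G_{j+1}$, so they coincide. Hence the new blocks are pure.

For the final blocks, (2) and (4) give $E\le u_j^2\le u_{q-1}^2$. The claim follows from $u_0=1$ and $u_{i+1}\le4q\sqrt{\gamma m}\,u_i$. □

#### Almost Optimal Runs

To attain this bound, every new cluster has to multiply the error by a factor of order $m$. We place the prototypes on a circle around a point and present this point repeatedly, so that they move inwards along different rays. Each prototype stops where its ray meets a much larger circle, whose center is presented next. By the inscribed angle theorem, the new configuration has the same form as the old one.

We call a partition a *fixed point* of batch k-means if it assigns every element to a closest cluster mean.

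**Theorem 3** *Assume $2\le q\le k$. For every large $m$ there exist data in $\mathbb R^2$ and a $(1+O(1/m))$-run with exact prototypes such that*

$$E=\Omega(m^{q-1})\cdot\mathrm{OPT}_q,\qquad \mathrm{OPT}_q>0 .$$

*Every partition of this run is a fixed point of batch k-means.*

**Proof:** Let $W$ be a large integer, specified at the end. We construct points $b_0,\dots,b_{q-1}$ and write $R_j=\|b_j-b_{j-1}\|$. In phase $j=1,\dots,q-1$, only $b_j$ is presented.

At the beginning of phase $j$, let prototype $i\in\{1,\dots,k\}$ have multiplicity $a_i$ and polar coordinates $(\ell_i,\theta_i)$. Here the pole is $b_j$, the axis passes through $b_{j-1}$, and the orientation is chosen suitably. We maintain the invariant

$$W\le a_i=O(W),\qquad \frac{a_i\ell_i}{a_i+1}<R_j\le\ell_i,\qquad \theta_i=\frac{2^ji+o(1)}{\sqrt W}. \tag{5}$$

*Start.* Choose $b_0,b_1$ with $R_1=1$. Present each of the $k$ points with coordinates $(1,2i/\sqrt W)$ exactly $W$ times, taking the sites as clusters. This establishes (5) for $j=1$. All later data are copies of $b_1,\dots,b_{q-1}$. Hence the centers $b_0,\dots,b_{q-1}$ show

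$$\mathrm{OPT}_q\le W\sum_{i=1}^k(2i/\sqrt W)^2\le4k^3 .$$

The optimum is positive since the data occupy more than $k$ locations.

*The moves of phase $j$.* By (3), after $n$ absorptions prototype $i$ has angle $\theta_i$ and radius $a_i\ell_i/(a_i+n)$. For $n\ge1$ this radius is smaller than $R_j$. Given stopping radii $0\le r_i<R_j$, consider all pairs $(i,n)$ with $n\ge1$ whose radius is at least $r_i$. We carry out the corresponding absorptions in the order of nonincreasing radius.

Consider a move which takes a prototype of current multiplicity $a$ to the radius $\ell$. Before this move, all prototypes have radius at least $\ell$. We compare the possible merges.

- The move itself costs $(1+1/a)\ell^2\le(1+1/W)\ell^2$.
- Every absorption of $b_j$ costs at least $\ell^2/(1+1/W)$.
- Two prototypes differ in angle by at least $(2-o(1))/\sqrt W$, so their distance is at least $(2-o(1))\ell/\sqrt W$. Merging them costs at least $(2-o(1))\ell^2$.

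By Theorem 1(ii), the move is optimal up to the factor $(1+1/W)^2$.

The move is also a fixed point. The point $b_j$ has distance $\ell$ from the new mean and at least $\ell$ from all other means. The old position of the moving prototype has distance $\ell/a\le\ell/W$ from the new mean and at least $\ell/\sqrt W$ from the others. All remaining elements coincide with their means.

*Transition to phase $j+1\le q-1$.* Use Cartesian coordinates with $b_j=(0,0)$, $b_{j-1}=(R_j,0)$, and the prototypes in the upper half plane. Set

$$R=\frac{R_j\sqrt W}{2^{j+2}k},\qquad b_{j+1}=(0,R),\qquad r_i=2R\sin\theta_i=\Big(\frac i{2k}+o(1)\Big)R_j .$$

Thus $R_{j+1}=R$. At the end of phase $j$, the multiplicity $a$ and the radius $\ell$ of prototype $i$ satisfy

$$\frac{a\ell}{a+1}<r_i\le\ell .$$

Therefore $\ell=(1+o(1))r_i$ and $a=a_i\ell_i/\ell=O(W)$. Its distance $\ell'$ from $b_{j+1}$ is given by

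$$\ell'^2=R^2-2R\ell\sin\theta_i+\ell^2=R^2+\ell(\ell-r_i).$$

For large $W$ we have $0\le\ell(\ell-r_i)<\ell^2/(a+1)\le R^2/a$. Hence $R\le\ell'<(1+1/a)R$. The new angle $\theta'$ satisfies

$$\tan\theta'=\frac{\ell\cos\theta_i}{R-\ell\sin\theta_i}=(2+o(1))\,\theta_i .$$

This is (5) for $j+1$.

*Last phase.* By (5), at most $CW$ patches precede phase $q-1$, for a constant $C$. Choose $W=\lfloor T/(C+1)\rfloor$. In phase $q-1$ we set $r_i=0$ and stop when all $T$ patches are used. Then $b_{q-1}$ is presented at least $W$ times. By (3), all final prototypes have distance at least $WR_{q-1}/T$ from it. Since $R_{q-1}^2=\Theta(W^{q-2})$ and $W=\Theta(m)$, we obtain $E=\Omega(m^{q-1})$. □

#### Optimal Runs

The above run lets the prototypes take turns. In an optimal run this is impossible, because a prototype which has absorbed a point also wins the next copy of it. One might therefore suspect that Theorem 3 is an artifact of inexact optimization. This is not the case: three clusters per scale suffice to separate any number of prototypes, one after the other.

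**Theorem 4** *Assume $2\le q\le k$. For every large $m$ there exist data in $\mathbb R^2$ with $\mathrm{OPT}_q>0$ such that every optimal run with exact prototypes has*

$$E=\Omega\big(m^{\lfloor q/3\rfloor+1}\big)\cdot\mathrm{OPT}_q .$$

**Proof:** Set $W=\lfloor T/(k+2)\rfloor$ and $\eta=10^{-4}/k^2$. We say that the state has *scale $s$* if there are $k$ prototypes $w^i$ with multiplicities $a_i\ge W$, norms $O(s)$, and pairwise distances $\Omega(s)$. For such a state there is a constant $c\in(0,1/2)$ such that $R=c\sqrt W s$ has the following property for large $W$.

> $(*)$ As long as the presented points $z$ have norm at most $2R$, each of them is absorbed by a prototype with smallest $\Delta(w^i,z)$.

Indeed, by Theorem 1(iii), such absorptions do not decrease any of the products $a_ia_l\|w^i-w^l\|^2$. Since $a_i+a_l\le T$, the bound $\Delta(w^i,w^l)=\Omega(Ws^2)$ persists. For small $c$ it exceeds $16R^2$. The prototypes stay in the disc of radius $2R$, so every absorption costs at most $16R^2$. Now $(*)$ follows from Theorem 1 by induction.

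*Start.* Present each of the points $(0,i)$, $i=1,\dots,k$, exactly $W$ times. This gives scale $s=1$. For $q\ge3$ we continue with $\lfloor q/3\rfloor$ expansions, each of which leads from the current scale $s$ to the scale $R=c\sqrt Ws$. The first takes at most $k^2\eta W$ patches and every further one at most $10\eta W$. Hence all multiplicities remain in $[W,1.001\,W]$ during the expansions.

*First expansion.* Let $z_i=(R,i)$. In round $n=1,2,\dots$, present once every $z_i$ with $n\le\lfloor i\eta W\rfloor$. We claim that $z_i$ is always absorbed by $w^i$. As long as this holds, $w^l=(R-RW/a_l,\;l)$, and therefore

$$\Delta(w^l,z_i)=\frac{R^2W^2}{a_l(a_l+1)}+\frac{a_l}{a_l+1}(i-l)^2 .$$

When $z_i$ is presented, $a_l\le a_i+1$. So the first term for $l\ne i$ falls short of the first term for $l=i$ by at most $2R^2/W=2c^2<1/2$. The second term is at least $1/2$ for $l\ne i$ and vanishes for $l=i$. This proves the claim. In the end, $w^i$ has first coordinate $(i\eta/(1+i\eta)+o(1))R$, so the state has scale $R$.

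*Further expansions.* Let $u_1,u_2,u_3$ be the unit vectors with angles $0^\circ,60^\circ,120^\circ$, and let $L_i=30^{i-k}\eta R$. In round $i=1,\dots,k$, present successively

- $Ru_1$ exactly $\lfloor WL_i/R\rfloor$ times,
- $Ru_2$ exactly $\lfloor 2WL_i/R\rfloor$ times,
- $Ru_3$ exactly $\lfloor 6WL_i/R\rfloor$ times.

We claim that a single prototype, not moved before in this expansion, absorbs all points of round $i$ and ends within $L_i/10$ of

$$L_i(u_1+2u_2+6u_3)=L_i\,(-1,4\sqrt3),$$

a point of norm $7L_i$.

We use three facts about a prototype $w$ with $\|w\|\le8\eta R$ and a unit vector $u$.

(a) It holds

$$R-\langle w,u\rangle-o(R)\le\sqrt{\Delta(w,Ru)}\le R-\langle w,u\rangle+\|w\|^2/R .$$

This follows by decomposing $w$ into its components parallel and orthogonal to $u$, since $a/(a+1)=1-o(1)$.

(b) If $w$ absorbs $Ru$, then $\Delta(w,Ru)$ strictly decreases by (3). Hence $w$ also absorbs all directly following copies.

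(c) Absorbing $n=\lfloor\sigma W\rfloor$ copies, for a constant $\sigma>0$, moves $w$ by $\frac n{a+n}(Ru-w)$. Since $W\le a+n\le1.001\,W$, this differs from $\sigma Ru$ by at most $\sigma R/100$.

Assume the claim for all earlier rounds. Note that $L_i=\Theta(R)$, whereas unmoved prototypes have norm $O(s)=o(R)$. The prototypes moved earlier have first coordinate at most $-0.9L_1$ and norm at most $7.1L_i/30<L_i/4$. By (a) and (b), an unmoved prototype $w$ absorbs all copies of $Ru_1$. By (c) it arrives within $L_i/100+o(R)$ of $L_iu_1$.

Now $\langle w,u_2\rangle\ge0.4L_i$ and $\|w\|\le3L_i$. By (a), the value $\sqrt{\Delta(\cdot,Ru_2)}$ is at most $R-0.4L_i+9\eta L_i$ for $w$, and at least $R-L_i/4-o(R)$ for every other prototype. So $w$ absorbs all copies of $Ru_2$ and arrives within $3L_i/100+o(R)$ of $L_i(u_1+2u_2)$.

Since $\langle u_1+2u_2,u_3\rangle=1/2$ and $\|u_1+2u_2\|=\sqrt7$, we now have $\langle w,u_3\rangle\ge0.4L_i$ and $\|w\|\le3L_i$. The same comparison shows that $w$ absorbs all copies of $Ru_3$. Its final deviation is at most $9L_i/100+o(R)\le L_i/10$, which proves the claim.

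After $k$ rounds the norms of the prototypes lie in the disjoint intervals $[6.9L_i,7.1L_i]$. Hence the state has scale $R$. The constants do not depend on how ties were broken, so the same data work for all optimal runs.

*Last phase.* The scale now satisfies $s^2=\Theta(W^{\lfloor q/3\rfloor})$. With the corresponding $R$, present $(R,0)$ in all remaining patches, of which there are at least $W$. By $(*)$ and (3), all final prototypes have distance at least $(W/T)(R-O(s))$ from this point. Thus

$$E=\Omega(WR^2)=\Omega\big(W^{\lfloor q/3\rfloor+2}\big).$$

For comparison, take one cluster for the initial points, one for the points $z_i$, three for every further expansion, and one for the last point. These are $3\lfloor q/3\rfloor\le q$ clusters if $q\ge3$, and two clusters if $q=2$. Their total cost is $O(W)$. The optimum is positive since the data occupy more than $k$ locations. □

### 3.2 Random Order

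The constructions above depend on the order in which the clusters appear. For optimal runs, this dependence is essential. We assume that ties are broken without knowledge of later patches, and we make no assumption on the separation or the sizes of the clusters.

**Theorem 5** *Assume $q\le k$ and $\beta\ge1$, and let arbitrary Euclidean data be presented in uniformly random order. With probability at least $1-3/\beta$, an optimal run with exact prototypes satisfies*

$$E\le e^{150\beta q}\,(1+\ln T)^2\,\mathrm{OPT}_q .$$

**Proof:** We may assume $\mathrm{OPT}_q>0$. Set

$$\psi=\mathrm{OPT}_q/T,\qquad H=1+\ln T,\qquad L=1+H,\qquad \kappa=(1+1/H)^2 .$$

We will use $(a+b)^2\le\sqrt\kappa\,a^2+Lb^2$.

After $t$ patches, let $w(x)$ be the mean of the block of $x$. Define, with sums over the points seen so far,

$$A_t=\sum\|x-w(x)\|^2,\qquad Q_t=\sum\|x-c(x)\|^2 .$$

Then $A_1\le Q_1$ and $E\le A_T$. By (2), $A_{t+1}-A_t$ is the cost of the partition chosen in step $t+1$. Let $n_i$ be the number of points of $O_i$ in the first $t$ patches, and let $r_i$ be the distance of $c_i$ from the closest current prototype. Then

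$$\sum_in_ir_i^2\le\sum_x\|c(x)-w(x)\|^2\le\sqrt\kappa\,(A_t+LQ_t). \tag{6}$$

*One step.* For $1\le t<T$, let $\chi_t$ be the indicator of the event that $P_{t+1}$ meets a cluster $O_i$ with $n_i=0$. Define

$$y_t=\frac{\sum_{i:\,n_i\ge1}|P_{t+1}\cap O_i|\,r_i^2}{\sum_in_ir_i^2},$$

with $0/0=0$. If $\chi_t=0$, we compare the chosen partition with the assignment to the old prototypes. Its cost is at most $\sqrt\kappa\,y_t\sum_in_ir_i^2+L(Q_{t+1}-Q_t)$. If $\chi_t=1$, we compare with the assignment to the centers $c_i$. Its cost is at most the middle term of (6) plus $Q_{t+1}-Q_t$. In both cases,

$$A_{t+1}-A_t\le\kappa(y_t+\chi_t)(A_t+LQ_t)+L(Q_{t+1}-Q_t). \tag{7}$$

*Expected growth.* Let $\mathbb E_t$ be the expectation given the first $t$ steps, and let $\nu_i=t|O_i|/T$ be the mean of $n_i$. For $n_i\ge1$,

$$\frac{\mathbb E_t|P_{t+1}\cap O_i|}{n_i}=\frac{|O_i|-n_i}{(T-t)n_i}=\frac1t+\frac T{t(T-t)}\cdot\frac{\nu_i-n_i}{n_i}.$$

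Hence $\mathbb E_t(y_t+\chi_t)\le1/t+\varepsilon_t$, where

$$\varepsilon_t=\mathbb E_t\chi_t+\frac T{t(T-t)}\sum_{i:\,n_i\ge1}\frac{|\nu_i-n_i|}{n_i}.$$

We claim that

$$\mathbb E\sum_{t<T}\varepsilon_t\le36q. \tag{8}$$

Clearly $\sum_t\chi_t\le q$. The variable $n_i$ is hypergeometric, with variance at most $2\nu_i(T-t)/T$. By Hoeffding [11, Theorem 4], the expectation of a continuous convex function of a sum sampled without replacement is at most its expectation for sampling with replacement. For a binomial variable $B$ with mean $\nu$, direct summation gives $\mathbb E\frac1{(B+1)(B+2)}\le\nu^{-2}$. Since $n^{-2}\le\frac6{(n+1)(n+2)}$ for $n\ge1$, and $\Pr(n_i\ge1)\le\nu_i$, we get

$$\mathbb E\big[n_i^{-2};\,n_i\ge1\big]\le\min\{\nu_i,\;6\nu_i^{-2}\}.$$

By the Cauchy–Schwarz inequality, the contribution of cluster $i$ to $\mathbb E\varepsilon_t$ is at most

$$\frac4t\sqrt{\frac T{T-t}}\;\min\{tf,(tf)^{-1/2}\},\qquad f=|O_i|/T .$$

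The sum over $t\le T/2$, split at $t=1/f$, is at most $4\sqrt2\,(1+3)<23$. The sum over $t>T/2$ is at most $8T^{-1/2}\sum_{1\le s<T/2}s^{-1/2}<12$. This proves (8).

*Summation.* Read backwards in time, $Q_t/t$ is a nonnegative martingale with mean $\psi$. Let $\tau$ be the first $t$ with $Q_t>\beta\psi t$, and $\tau=\infty$ if there is none. Doob's maximal inequality gives $\Pr(\tau\le T)\le1/\beta$. Define

$$V_t=A_t+L(2\beta\psi t-Q_t)\quad\text{for }t<\tau,\qquad V_t=0\quad\text{for }t\ge\tau .$$

For $t<\tau$ we have $V_t\ge A_t+LQ_t$. Therefore (7) yields

$$V_{t+1}\le\big(1+\kappa(y_t+\chi_t)\big)V_t+2L\beta\psi,$$

which is trivially true if $t+1\ge\tau$. By Bernoulli's inequality,

$$\mathbb E_tV_{t+1}\le(1+1/t)^\kappa e^{\kappa\varepsilon_t}V_t+2L\beta\psi .$$

Thus $M_t=V_t\,t^{-\kappa}\exp(-\kappa\sum_{s<t}\varepsilon_s)$ satisfies $M_1\le2L\beta\psi$ and $\mathbb EM_{t+1}\le\mathbb EM_t+2L\beta\psi/(t+1)$. It follows that $\mathbb EM_T\le4\beta\psi H^2$.

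By Markov's inequality, with probability at least $1-3/\beta$ we have simultaneously

$$\tau>T,\qquad\sum_{t<T}\varepsilon_t\le36\beta q,\qquad M_T\le4\beta^2\psi H^2 .$$

Since $\kappa\le4$ and $T^\kappa\le e^3T$, we obtain on this event

$$E\le A_T\le V_T\le4e^3\beta^2e^{144\beta q}H^2\,\mathrm{OPT}_q\le e^{150\beta q}H^2\,\mathrm{OPT}_q .$$

□

## 4 K-Approximation

With the $K$-approximation, every extended patch consists of data points. Its optimum cost is therefore bounded in terms of $\mathrm{OPT}_q$, whatever mistakes have been made before.

No Euclidean embedding is needed for this argument. We only assume that $\sqrt d$ satisfies the triangle inequality. This covers squared Euclidean distances, every metric such as an edit distance, and the square of every metric. Since $d(x,w_S)$ can be negative for non-Euclidean data, we also bound the cost of the resulting clustering. The observation that every separated group keeps a representative resembles the reason why sequential nearest neighbor clustering succeeds in [1].

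**Theorem 6** *Assume $q\le k$ and $\sqrt d$ satisfies the triangle inequality. For every $K$, every $\gamma$-run with $K$-approximation satisfies*

$$E\le32\,\gamma q^2m^2\,\mathrm{OPT}_q .$$

*The partition of all data into the receptive fields of the final prototypes has cost at most $80\,\gamma q^2m^2\,\mathrm{OPT}_q$.*

**Proof:** By induction, the multiplicities in an extended patch are at least 1 and have sum at most $m$. Let $\delta(S)$ be the largest dissimilarity within $S$. For multiplicities of at least 1,

$$\delta(S)/4\le\operatorname{cost}(S)\le\mu(S)\,\delta(S)/2. \tag{9}$$

The right inequality is immediate from (1). For the left one, averaging provides $z\in S$ with $\sum_y\mu(y)d(y,z)\le2\operatorname{cost}(S)$. For $y\ne y'$ we then have $d(y,y')\le2d(y,z)+2d(y',z)\le4\operatorname{cost}(S)$.

By (9), $\delta(O_i)\le4\,\mathrm{OPT}_q$. Hence grouping an extended patch according to the sets $O_i$ costs at most $2m\,\mathrm{OPT}_q$. Again by (9), every cluster $S$ of the run satisfies

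$$\delta(S)\le D:=8\gamma m\,\mathrm{OPT}_q .$$

Join two data points if their dissimilarity is at most $D$. Every $O_i$ is a clique of this graph, so a shortest path contains at most two of its points. Thus any two points of one component are joined by fewer than $2q$ edges, and their dissimilarity is at most $4q^2D$.

Every cluster of the run is a clique as well, and it retains at least one of its points. Hence every component meets the last extended patch and contains one of the final clusters $S$. By (1), $d(x,w_S)\le4q^2D$ for all $x$ in this component. This gives $E\le4q^2Dm$, which is the first claim.

Now assume $w_{S'}$ is a closest prototype for $x$. By (1) and (9), the weighted average of $d(x,y)$ over $y\in S'$ is at most $4q^2D+D/2\le5q^2D$. For two points $x,x'$ of one receptive field, averaging $d(x,x')\le2d(x,y)+2d(x',y)$ gives $d(x,x')\le20q^2D$. By (9), the partition costs at most $10q^2Dm$. □

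Both factors $m$ in this bound can occur. First, a few atypical points inherit the multiplicity of a large cluster. Afterwards they are too heavy to be merged, and a second large cluster receives no prototype.

**Theorem 7** *Assume $2\le q\le k$ and $K\ge1$. For every large $m$ there exist data in $\mathbb R^2$ with $\mathrm{OPT}_q>0$ such that every optimal run with $K$-approximation has*

$$E=\Omega(m^2)\cdot\mathrm{OPT}_q .$$

**Proof:** Let $v_1,\dots,v_k$ be equally spaced on the unit circle. Their distances are at least $4/k$. Set $M=K+k^2$ and $W=\lfloor T/(k+1)\rfloor-M$. Present every $v_i$ exactly $M$ times, then the origin $kW$ times, and finally a point $z$ of norm $\sqrt W/k$ in all remaining patches, of which there are at least $W$. The two centers $0$ and $z$ show $\mathrm{OPT}_q\le kM$. The optimum is positive since there are $k+2$ locations.

By Theorem 1(i), after the first stage the sites are $v_1,\dots,v_k$, each with multiplicity $M$ and at least $K$ retained points. Assume such a site is merged with a new patch. The mean of the cluster is strictly closer to $v_i$ than to the new point. Hence $K$ copies of $v_i$ are retained, and the only effect is that the multiplicity of this site grows by 1.

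In the second stage,

$$\Delta(v_i,v_l)\ge8M/k^2>1>\frac{a_i}{a_i+1}=\Delta(v_i,0).$$

By Theorem 1(ii), the origin is always merged with a site of smallest multiplicity $a_i$. At the end of this stage, all multiplicities equal $M+W$.

In the third stage, for large $W$,

$$\Delta(v_i,v_l)\ge8W/k^2>(\sqrt W/k+1)^2\ge\Delta(v_i,z).$$

So $z$ is always merged with one of the sites $v_i$. The final prototypes have norm at most $1+\|z\|/W\le2$. Hence $E\ge W(\sqrt W/k-2)^2=\Omega(m^2)$. □

## 5 Discussion

We have determined the worst-case order of the error of both forms of patch clustering for every fixed accuracy $\gamma>1$ of the inner clustering. With exact prototypes, every additional cluster in the data can cost a factor of order $m$, however large the fixed number of prototypes is. With the $K$-approximation, the exponent is 2, independently of $k$, $q$ and $K$. Exact prototypes have the better worst case for two clusters, the orders agree for three, and the approximation is better from four clusters on. A device introduced to save memory for dissimilarity data thus also limits the propagation of errors, even for vectorial data where it is not needed.

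These results are compatible with the good performance observed in [10]. The bad instances combine widely separated length scales with a particular order, and for optimal runs with exact prototypes a random order removes all polynomial growth in $m$. The constant of Theorem 5 is far too large for numerical predictions, however. The upper bounds also presuppose a guarantee for the inner clustering, which batch neural gas itself does not provide.

Three questions remain open. For exactly optimal runs with exact prototypes, the bounds $\lfloor q/3\rfloor+1$ and $q-1$ on the exponent agree only for $q\le3$. We do not know whether the logarithmic factors and the exponential dependence on $q$ in Theorem 5 are necessary. Finally, we have no counterpart of Theorem 5 for the $K$-approximation.
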